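# The Cost of Keeping Primals and Tangents Apart in a Total Language of Folds and Unfolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Combinatory Homomorphic Automatic Differentiation (CHAD) stores a value and its (co)tangent in separate data structures. Lucatelli Nunes and Vákár proved it correct for a simply typed total language with function, inductive and coinductive types, and left its running time open. We show that this separation cannot be implemented with constant overhead inside that language, where inductive data can be taken apart only by folding. Our cost model is call-by-value, with unit-cost differentiable real operations and with or without memoised unrolling.

Let $a_j$ be the inverse of the fast-growing function $F_{\omega^j}$, so that $a_1$ is an inverse Ackermann function. For the derivative of entrywise squaring, with primal and tangent given as two lists of length $n$, we prove that

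- every program costs $\Omega(n\,a_j(n))$ for some $j$;
- for every $j$, some program costs $O(n\,a_j(n))$, so none is asymptotically optimal;
- even $O(n\,a_1(n))$ requires a type in which one fixpoint depends on the variable of another.

The upper bound extends, as an additive overhead, to forward derivatives of all programs between inductive data types, provided the derivatives of the primitives are available.

## 1 Introduction

Automatic differentiation (AD) is expected to compute a derivative within a constant factor of the time taken by the original program. Lucatelli Nunes and Vákár (2023) extend the CHAD method of AD to a total language with tuples, variants, functions and arbitrarily nested inductive and coinductive types. They prove correctness and leave two related questions open:

- the run-time complexity of the generated code;
- the implementation of its linear (co)inductive types by ordinary types.

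The best answer would be an implementation with constant overhead in the source language itself. We show that none exists, and determine how close one can come. The main contributions are:

- a graph model of program runs that covers all nested fixpoint types (§4);
- a superlinear lower bound for combining two lists of reals entry by entry (§5);
- a matching family of programs, based on a type that interleaves $\mu$ and $\nu$ (§6);
- the resulting bounds for forward and reverse CHAD (§7).

The lower bounds use the absence of a built-in destructor for inductive types. We discuss their scope in §8, and begin with an overview.

## 2 Key ideas

### 2.1 CHAD on lists: a zip in disguise

The derivative of entrywise squaring sends a primal list $x$ and a tangent list $v$ to $(2x_kv_k)_k$. So does its transpose. CHAD supplies $x$ and $v$ separately, so the derivative program has to zip them.

A fold can traverse one list. Advancing through the other requires its tail, and computing a tail by a fold takes linear time. The question is whether functions and streams can amortise this cost away.

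### 2.2 Why they cannot: retracting paths

We draw a run as a graph. A fast zip gives many short paths between the two input lists, and we slide these paths backwards in time. Each slide inserts a detour that follows the journey of one pointer.

> **Insight 1.** A pointer crosses the interface of another object only if that object has a larger type. This makes the sliding a terminating string rewriting system, even when arbitrary letters may be deleted. Higman's lemma then bounds the number of slides.

**Theorem A (Lower bound, Theorems 5.4 and 5.5).** *In the cost model of §3, every program for the entrywise sum or product of two lists of length $n$ costs $\Omega(n\,a_j(n))$ for some $j$. If it uses no interleaved fixpoints, it costs $\omega(n\,a_1(n))$.*

### 2.3 How close can we get?

Higman's lemma yields multiply recursive bounds, which one might suspect to be an artefact of the proof. They are attained.

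> **Insight 2.** A fold over a tree whose children come in a stream is lazy. One such fold applies a flattening algorithm to many parts of the tree. Iterating it gives a better flattening algorithm, and this construction can itself be repeated.

**Theorem B (Upper bound, Theorem 6.2).** *For every $j\ge1$, a list of length $n$ can be turned into a stream, and that stream read to its end, at total cost $O(n\,a_j(n))$.*

Together, the two theorems show that the attainable overheads for zipping are exactly those bounded below, up to a constant, by some $a_j$.

## 3 Background: the language, its cost, and fast-growing functions

### 3.1 The language

We use the source language of Lucatelli Nunes and Vákár (2023, §5), reading fixed-size arrays as tuples and variants as iterated sums. Its types are
$$\tau::=\mathbf{real}\mid 0\mid 1\mid\tau\times\tau\mid\tau+\tau\mid\tau\to\tau\mid\alpha\mid\mu\alpha.\tau\mid\nu\alpha.\tau,$$
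where function types have no free type variables. We keep bound variables distinct.

The terms are those of the simply typed λ-calculus with products and sums, together with

- $\mathbf{roll}\,t$ and $\mathbf{fold}\ t\ \mathbf{with}\ x\to s$ for inductive types;
- $\mathbf{unroll}\,t$ and $\mathbf{gen\ from}\ t\ \mathbf{with}\ x\to s$ for coinductive types;
- differentiable primitives $\mathbb R^k\to\mathbb R$, including $+$ and $\times$.

No primitive returns a variant, so control flow does not depend on real values. We allow the bodies $s$ to have further free variables. Our constructions do not need this, since parameters can travel in the state of a **gen** or through a function-valued **fold**.

Write $\mathrm{List}\,X=\mu\alpha.\,1+X\times\alpha$. A program *uses interleaved fixpoints* if it folds over, or generates, a type with a non-closed subexpression of the form $\mu\alpha.\sigma$ or $\nu\alpha.\sigma$.

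### 3.2 The cost model

The source paper specifies equations but no evaluator. We use call-by-value evaluation with environments. Values are built by pairing and injection from $\langle\rangle$, reals and pointers to *cells*. A cell is a closure, a cell $\mathrm{roll}(w)$, or a suspension $\mathrm{susp}(\Theta,v)$.

The *stack* $\Theta$ records the body $x\to s$ of a **fold** or **gen**, its environment, and types $b_1,\dots,b_i$, where $b_l=\kappa_l\alpha_l.\sigma_l$ and $\kappa_l\in\{\mu,\nu\}$. Here $b_1$ is the closed type being folded or generated, and $b_2,\dots,b_i$ are the nested binders entered so far. We write $\Theta|_l$ for the truncation to length $l$.

Both **fold** and **gen** evaluate their argument to a value $v$ and call $\mathrm{cross}(\Theta,v)$ with a stack of length one. For $\Theta$ of length $i$, the procedures are as follows.

- $\mathrm{map}(\Theta,\sigma,v)$ is the functorial action. It returns $v$ if $\sigma$ is closed. Otherwise it acts componentwise on products and sums. On a variable $\alpha_l$ it calls $\mathrm{cross}(\Theta|_l,v)$. On a fixpoint type it calls cross with $\sigma$ appended to $\Theta$.
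- $\mathrm{cross}(\Theta,v)$, for $\kappa_i=\mu$, inspects $v=\mathrm{roll}(w)$ and computes $w'=\mathrm{map}(\Theta,\sigma_i,w)$. It returns the value of $s$ at $x=w'$ if $i=1$, and a new cell $\mathrm{roll}(w')$ if $i>1$.
- $\mathrm{cross}(\Theta,v)$, for $\kappa_i=\nu$, returns a new cell $\mathrm{susp}(\Theta,v)$.
- Unrolling $\mathrm{susp}(\Theta,v)$ returns $\mathrm{map}(\Theta,\sigma_i,w)$. Here $w$ is the value of $s$ at $x=v$ if $i=1$, and the result of unrolling $v$ if $i>1$.

Every evaluation step and procedure call costs one unit. This defines the *plain cost*. For the *memoised cost*, a suspension stores the result of its first unrolling and later returns it in one step. A type $\nu\alpha.\tau$ with $\tau$ closed is then a type of call-by-need thunks.

The memoised cost is at most the plain cost. We prove the lower bounds for the former and the upper bounds for the latter, so both hold in either model. Constants may depend on the program.

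### 3.3 Fast-growing functions

Put $F_0(x)=x+1$, $F_{\beta+1}(x)=F_\beta^{x+1}(x)$ and $F_{\beta+\omega^{j+1}}(x)=F_{\beta+\omega^j(x+1)}(x)$, with ordinals in Cantor normal form. Define
$$a_j(n)=\min\{x:F_{\omega^j}(x)\ge n\}.$$
We also use the operators
$$\Phi_0(H)(x)=H^{x+1}(x),\qquad \Phi_{j+1}(H)(x)=\big(\Phi_j^{x+1}(H)\big)(x).$$
Induction on $j$ gives $\Phi_j(F_\beta)=F_{\beta+\omega^j}$ for multiples $\beta$ of $\omega^j$. In particular, $F_{\omega^j}=\Phi_j(F_0)$.

We recall some facts about the classes $\mathscr F_\beta$ for $\beta\ge2$ (Löb and Wainer 1970; Schmitz 2016, §2.2). Each contains $F_\beta$ and the elementary functions, and is closed under composition. Each member is bounded by an iterate of $F_\beta$, and eventually by $F_\gamma$ for any $\gamma>\beta$. The unions below $\omega$ and below $\omega^\omega$ are the primitive recursive and the multiply recursive functions.

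For fixed $j,k\ge1$, it follows that $F_{\omega^j}((z+2)^k)\le F_{\omega^{j+1}}(z)$ for large $z$. Taking $z=a_{j+1}(n)-1$ gives
$$(a_{j+1}(n)+1)^k\le a_j(n)\quad\text{for large }n.\tag{1}$$

A sequence $w_0,w_1,\dots$ in an ordered set is *bad* if there are no $s<t$ with $w_s\le w_t$.

**Theorem 3.1 (Schmitz and Schnoebelen 2011, Theorem 5.3).** *Let $g$ be primitive recursive and strictly increasing, with $g(y)>y$. The length of bad sequences with $|w_t|<g^t(x)$ is bounded*

1. *by a function of $x$ in $\mathscr F_{\omega^{p-1}}$, for words over $p\ge2$ letters under the scattered subword order;*
2. *by a primitive recursive function of $x$, for $\mathbb N^k$ with the product order and the maximum norm.*

## 4 Runs as graphs

Fix a program whose input is a pair of real lists, and consider its plain run on lists of length $n$.

An *item* is a real or a cell, identified by the act that created it. Its *rank* is the size of its type. A value *contains* the items that can be reached in it without following a pointer.

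We assign each step of the run to a vertex of a graph, called a *place*. Items are *born* at places and are copied along edges. A place *holds* the items born at it or copied to it. Each copy has a *history*: the walk it followed from the birthplace.

### 4.1 Events

Places are grouped into *events*. We start with the *input line*
$$p_{n+1}-\cdots-p_1-r-q_1-\cdots-q_{n+1},$$
each place of which is an initial event by itself. The $k$-th cell and entry of the first list are born at $p_k$, and those of the second at $q_k$. Each cell is copied one edge towards $r$. The program starts at $r$, which counts as place $0$ of its event.

A new event opens whenever a closure is applied, a roll cell is inspected, or a suspension is unrolled. It has the following data.

- Its *subject* is the cell being used.
- Its *depth* $i$ is $1$ for a closure, and the length of the stack otherwise.
- Its *parent* is the event that evaluated the λ-abstraction, or that made the call of cross which inspects the roll cell or created the suspension.
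- It is *recursive* if that call of cross came from the variable case of map. All other events are *fresh*.
- Its *anchor* is the birthplace of the subject if this is a roll cell. Otherwise it is the place that applies or unrolls the subject.

For $1\le l\le i$, let $l^-$ be the largest $k<l$ with $\kappa_k=\kappa_l$, or $0$ if there is none. The event has new places $u'_0,\dots,u'_i$. Writing $u_0,u_1,\dots$ for the places of its parent, we add

- a *rung* of *index* $l$, with *inner end* $u'_{l^-}$ and *outer end* $u'_l$, for $1\le l\le i$;
- a *link* between $u'_l$ and $u_l$, for $0\le l<i$;
- a *foot* between $u'_i$ and the anchor.

The rungs form a tree in which $u'_i$ is a leaf. Each new place has exactly one edge to an earlier event. The *base* of the event is $u_i$ if the event is recursive, and $u_{i^-}$ if it is fresh.

### 4.2 Where the work is done

Let $\mathrm{src}(\Theta)$ be the largest $l$ with $\kappa_l=\mu$, and $\mathrm{tgt}(\Theta)$ the largest $l$ with $\kappa_l=\nu$. Either is $0$ if there is no such $l$.

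- Terms are evaluated at place $0$. Environments arrive along link $0$.
- The argument and result of a closure travel along the foot and the rung.
- $\mathrm{map}(\Theta,\sigma,v)$ takes $v$ at place $\mathrm{src}(\Theta)$ and delivers its result at $\mathrm{tgt}(\Theta)$. For closed $\sigma$, it copies $v$ along the rungs between them. For $\sigma=\alpha_l$, it copies $v$ to $\mathrm{src}(\Theta|_l)$, and the result of cross from $\mathrm{tgt}(\Theta|_l)$ to $\mathrm{tgt}(\Theta)$. Its other cases move nothing along rungs.
- When a roll cell is inspected, its content arrives along the foot. The result is produced at place $\mathrm{tgt}(\Theta)<i$ and returns along the link there.
- A suspension is born at the place that will be the base of its unrollings. When it is unrolled, $v$ arrives along the link at $\mathrm{src}(\Theta)<i$, and $w$ is computed there. The final result leaves along the foot.

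Let $S_l$ and $T_l$ be the closed argument and result types of $\mathrm{cross}(\Theta|_l,-)$. Then $S_1=b_1$ for a fold and $T_1=b_1$ for a gen. For $l>1$,
$$S_l=b_l[S_k/\alpha_k]_{k<l},\qquad T_l=b_l[T_k/\alpha_k]_{k<l}.$$
The *rank* of rung $l$ is the size of $S_l$ if $\kappa_l=\mu$, and the size of $T_l$ if $\kappa_l=\nu$. For a closure it is the size of the function type. Ranks and depths are bounded in terms of the program.

**Lemma 4.1.**

1. *An item crosses only rungs of rank greater than its own.*
2. *In an event of depth $i$, each rung $l<i$ has the same rank and the same value of $l^-$ as rung $l$ of the parent. For a recursive event this also holds for $l=i$.*
3. *The subject has the rank of rung $i$. It is born at one of the anchor and the base, and is held by the other.*

*Proof.* For (1), the argument and result types of a closure are smaller than its type. A closed $\sigma$ reached by map is a proper subexpression of every $b_k$ on the stack, so it is smaller than the rank of every rung of the event. In the case $\sigma=\alpha_l$, the argument has type $S_l$ and crosses only rungs $k>l$ with $\kappa_k=\mu$. The result has type $T_l$ and crosses only rungs $k>l$ with $\kappa_k=\nu$. Since $\alpha_l$ occurs in $b_k$, the type $S_l$ is smaller than $S_k$, and $T_l$ is smaller than $T_k$.

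For (2), the two stacks agree in the positions concerned.

For (3), an inspected roll cell has type $S_i$ and is born at the anchor. It is the argument of cross, so it is held at $u_i$ in the recursive case and at $u_{i^-}$ in the fresh case. A suspension has type $T_i$. Suspensions and closures are born at the base and held by the place that uses them. ∎

### 4.3 Accounting for memoisation

Instrument the memoised run in the same way, except that a repeated unrolling opens no event. Instead, the stored result is copied from the last place of the original event to the new reader along an extra foot.

Let $N$ be the memoised cost. Let $\mathrm{wt}(z)$ count the edge crossings made by copies of the item $z$ in this run.

**Lemma 4.2.** *There is an integer $c$, depending only on the program, such that each event of the memoised run holds at most $c$ items and $\sum_z\mathrm{wt}(z)\le c(N+n)$. There is also a map $\pi$ from the events and items of the plain run to those of the memoised run. It preserves birth, holding, and the arguments of primitive operations, and every history of an item $z$ has at most $\mathrm{wt}(\pi z)$ edges.*

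*Proof.* Outside the events that it opens, an event evaluates at most one subterm of the program and maps over at most one type expression. Values and environments contain boundedly many items, and each step moves boundedly many items across boundedly many edges. This gives $c$.

Run the two evaluators side by side, maintaining $\pi$ so that it sends current values to current values. They differ only when the plain run unrolls a cell $z$ such that $\pi z$ has been unrolled before. Evaluation is deterministic, so the plain run then replays that earlier unrolling. We let $\pi$ send the replayed events and items to the originals.

Under this correspondence, a history is sent move by move to a history in the memoised run, possibly through extra feet. The moves of a history happen at increasing times, so they are distinct crossings. ∎

From now on, walks lie in the graph of the plain run. The *congestion* of a family of walks is the maximum, over events $E$ of the memoised run, of the number of walks that visit $\pi^{-1}(E)$.

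## 5 The lower bound, by retracting paths

### 5.1 Many short paths

Consider a program of type $\mathrm{List}\,\mathbf{real}\times\mathrm{List}\,\mathbf{real}\to\mathrm{List}\,\mathbf{real}$. It is *mixing at length $n$* if it computes a function $f:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$ whose two partial Jacobians are invertible at some point. Entrywise sums and products are mixing at every length.

**Lemma 5.1.** *If the program is mixing at length $n$, there are $n$ simple paths joining $p_1,\dots,p_n$ bijectively to $q_1,\dots,q_n$, with congestion at most $2c$ and total length at most $2c(N+n)$.*

*Proof.* The real items of the memoised run form a circuit for $f$. Suppose that a set $S$ of its vertices meets every directed path from the first input to the outputs. With the second input fixed, $f$ then factors differentiably through $\mathbb R^S$, so $|S|\ge n$. By Menger's theorem, there are $n$ vertex-disjoint directed paths from the first input to the outputs. The same holds for the second input.

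Lift these chains of items to the plain run, working backwards from its outputs. The birthplace of each item in a chain holds the preceding item. Concatenating histories therefore gives, for each output, a walk from some $p_k$ to the birthplace of that output and on to some $q_{k'}$. Erase its loops.

Every place on such a walk holds an item of one of its two chains, and each item of the memoised run lies on at most two chains. Lemma 4.2 gives both bounds. ∎

### 5.2 Retractions

Suppose a walk enters a non-initial event of depth $i$ by one of that event's links or its foot, follows a simple path of rungs, and leaves by another of these edges. A *retraction* replaces this part of the walk as follows.

1. If both edges are links, the rungs used have index less than $i$. Use the corresponding rungs of the parent instead.
2. Otherwise, read from the anchor, the part consists of the foot, rung $i$, a path $\gamma$ of rungs of index less than $i$, and a link. Instead, go from the anchor to the base along a history of the subject. Then take rung $i$ of the parent if the event is recursive. Finally, follow the copy of $\gamma$ in the parent.

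Lemma 4.1 shows that these replacements exist and have the right endpoints. We allow loops to be erased after a retraction.

**Lemma 5.2.** *Put $x_0=\lceil16c(N+n)/n\rceil$ and $C=2c+2$. Choose any sequence of retractions for each path of Lemma 5.1. Then one of the paths joins $p_k$ to $q_{k'}$ with $k,k'>n/4$ and, for every $t$, has length less than $x_0C^t$ after $t$ retractions.*

*Proof.* Retract all walks in parallel, leaving a walk unchanged once its sequence ends. Let $K_t$ and $L_t$ be the congestion and the total length after $t$ steps.

Any event newly visited by a walk holds the subject $z$ of its retraction. The old walk visited both the anchor and the parent, so it visited the event where $z$ was born. Each item of the memoised run therefore serves as $\pi z$ for at most $K_t$ walks. Hence
$$K_{t+1}\le(c+1)K_t,\qquad L_{t+1}\le L_t+cK_t(N+n).$$
It follows that $K_t\le2c(c+1)^t$ and $L_t\le2c(c+1)^t(N+n)$.

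Thus at most $n/2^{t+3}$ walks have length at least $x_0C^t$ at step $t$. Summing over $t$ excludes at most $n/4$ paths. The conditions on $k$ and $k'$ exclude at most $n/2$ more. ∎

### 5.3 A terminating rewriting system

Read a walk from its $p$-end as a word. A rung gives a letter recording its rank, its index, and an arrow that points towards its inner end. Every other edge gives the letter $\bullet$, of rank $\infty$. The alphabet is finite and depends only on the program.

Consider the following rules.

- **Delete** any letter.
- **Push** a right-pointing letter $A$, by rewriting $A\,\gamma\,\bullet\ \longrightarrow\ W\,A\,\gamma$. Here $\gamma$ consists of rung letters of index less than that of $A$, and $W$ is any word of letters of rank greater than that of $A$.
- **Push** a left-pointing letter, by the mirror image of this rule.

A retraction of the first kind deletes two letters. By Lemma 4.1, one of the second kind is a push together with deletions. Erasing loops also deletes letters.

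**Lemma 5.3.** *There is no infinite sequence of rewriting steps.*

*Proof.* Suppose there is one. Follow individual occurrences of letters through time, and call them *tokens*. A token is *active* if it is pushed infinitely often. Active tokens are never deleted.

A *window* is the part of the word strictly between two boundaries, considered from some time onwards. Its left boundary is the left end of the word or a right-pointing active token. Its right boundary is the right end or a left-pointing active token.

A push inserts letters immediately behind the pushed token. So a token can appear in a window only through a push of a token of smaller rank inside that window. Induction on rank gives:

$(*)$ If a window contains no active token of rank less than $\rho$, then only finitely many tokens of rank at most $\rho$ ever lie in it. This includes the case $\rho=\infty$.

We next find a window without active tokens. Start with the whole word. If the current window has active tokens, let $\rho$ be their least rank. By $(*)$, finitely many of them have rank $\rho$. List these in order between the two boundaries, counting the left boundary as pointing right and the right boundary as pointing left. Two consecutive entries point towards each other, and they bound a window with no active token of rank at most $\rho$. There are finitely many ranks, so repeating this step gives the required window.

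By $(*)$, eventually no token of this window is removed. Every rewriting step removes a token, so at least one boundary is an active token. Choose a boundary token $A$ of least index. By symmetry, assume that it is the left one.

A sufficiently late push of $A$ consumes a $\bullet$ to its right that is not in the window. The right boundary is therefore a token in the word $\gamma$ of that push. Its index is less than that of $A$, a contradiction. ∎

### 5.4 The lower bounds

**Theorem 5.4.** *For every program there is a $j$ such that its memoised cost $N$ satisfies $N\ge n\,a_j(n)$ at all sufficiently large lengths $n$ at which it is mixing.*

*Proof.* If a simple path from $p_k$ to $q_{k'}$ leaves the input line, consider the most recently opened event on it. The path can enter and leave that event only by the event's own links and foot, so a retraction applies. Perform it, erase loops, and repeat. Select a path by Lemma 5.2, and let $w_0,w_1,\dots$ be its successive words.

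This sequence is bad. Indeed, if $s<t$ and $w_s$ were a subword of $w_t$, we could rewrite $w_s$ to $w_t$ and delete letters to return to $w_s$. That would contradict Lemma 5.3.

Let $p$ be the size of the alphabet. Theorem 3.1, with $g(y)=Cy+1$, bounds the length of the sequence by $L(x_0)$ for an increasing $L\in\mathscr F_{\omega^{p-1}}$. The final path lies in the input line, so
$$n/2<k+k'<x_0\,C^{L(x_0)}.$$
Since $x_0\le16c(\lfloor N/n\rfloor+2)$, we obtain $n\le h(\lfloor N/n\rfloor)$ for a fixed increasing $h\in\mathscr F_{\omega^{p-1}}$. In particular, $N/n$ tends to infinity with $n$. For large $n$ we therefore have $n\le F_{\omega^p}(\lfloor N/n\rfloor)$. Take $j=p$. ∎

**Theorem 5.5.** *If the program uses no interleaved fixpoints, there is an increasing primitive recursive $h$ with $n\le h(\lfloor N/n\rfloor)$ whenever the program is mixing at length $n$. Along such lengths, $N=\omega(n\,a_1(n))$.*

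*Proof.* All non-initial events now have depth $1$. The links form a tree on the places numbered $0$, and a place numbered $1$ meets only its rung and its foot.

Take a simple path from $p_k$ to $q_{k'}$ of length less than $\min(k,k')$. It first leaves, and finally re-enters, the input line by feet. Its first rung thus points right and its last rung points left. So it has consecutive rungs $A,B$ that point towards each other. Between them lie only links, which ascend from the event of $A$ to a common ancestor $E$ and then descend to the event of $B$.

Suppose one of these events strictly below $E$ is fresh. Retract the rung on that side along the links until it disappears. Otherwise, retract both rungs up to $E$. There they become opposite traversals of the same rung, which we erase. In either case, finish the round by erasing all loops.

The round removes at least one rung of some rank and inserts only rungs of greater rank. So the vector that counts rungs by increasing rank decreases lexicographically. Repeat such rounds while the length is less than $\min(k,k')$, and select a path by Lemma 5.2. Its vectors form a bad sequence in the product order.

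A round that starts after $t$ retractions has length less than $y=x_0C^t$, and it uses fewer than $y$ retractions. The next round thus starts with bound at most $g(y)=yC^y+1$. Theorem 3.1 bounds the number of rounds by $L(x_0)$, with $L$ primitive recursive. When the process stops, $n/4<g^{L(x_0)}(x_0)$. This gives $h$.

Finally, for each constant $K$ we have $h(K(z+1))\le F_\omega(z)$ for large $z$. Taking $z=a_1(n)-1$ shows that $N/n>K\,a_1(n)$ for large $n$. ∎

## 6 The upper bound, by lazy folds

### 6.1 Trees with streams of children

For a closed type $X$, define non-empty streams and trees by
$$\mathrm{Str}\,X=\nu\delta.\,X\times(1+\delta),\qquad \mathrm{Tr}\,X=\mu\alpha.\,X+\mathrm{Str}\,\alpha.$$
Write leaf and node for the constructors of $\mathrm{Tr}\,X$. All streams below are finite, and all costs are plain costs.

A **gen** can map a function over a stream. A **gen** can also concatenate a stream of streams, with the current inner stream and the remaining outer stream as its state. Both unroll each input cell once and add constant work per output element.

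Let $A\subset\mathbb N$ be finite, with minimum $x$ and maximum $y$. A *tree with heights $A$* is a leaf if $x=y$. Otherwise it is a node whose children have heights $A\setminus\{y\}$. In both cases its root is assigned height $y$.

For a stream, let $\|\cdot\|$ be the cost of unrolling it to its end. For a tree, let it be the sum of this cost over all its streams. Values of type $X$ are not inspected. Put
$$B_j(v)=\sum_{u\text{ a non-root vertex of }v}(\mathrm{height}(u)+1)^{j+1}.$$
For $H:\mathbb N\to\mathbb N$ with $H(z)>z$, and for $x<y$, put
$$A(H,x,y)=\{H^i(x): i\ge0,\ H^i(x)<y\}\cup\{y\}.$$
The programs below are driven by *schedules*, of types $\mathrm{Sch}_0=1$ and $\mathrm{Sch}_{j+1}=\mathrm{List}(\mathrm{List}(1+\mathrm{Sch}_j))$.

### 6.2 Flattening in layers

**Lemma 6.1.** *For all $j$ and $X$ there are a program $\mathrm{flat}_j^X:\mathrm{Sch}_j\times\mathrm{Tr}\,X\to\mathrm{Str}\,X$ and a constant $K$ with the following property. Whenever $H(z)>z$ for all $z$ and $x<y\le\Phi_j(H)(x)$, there is a schedule $p=p_j(H,x,y)$ such that, for every tree $v$ with heights $A(H,x,y)$, the stream $s=\mathrm{flat}_j^X(p,v)$ lists the leaves of $v$ in order, and*
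$$(\text{cost of the call})+\|s\|\le\|v\|+K\,B_j(v).$$

*Proof.* We use induction on $j$, for all $X$ at once.

**The base case.** Let $\mathrm{flat}_0$ be the fold that sends a leaf to a singleton and concatenates at a node. Reading its result unrolls each stream of $v$ once, with constant extra work per vertex. Since $y\le H^{x+1}(x)$, each leaf passes through at most $x+1$ concatenations. The extra cost is $O(B_0(v))$.

**One layer.** Define
$$\mathrm{step}:\mathrm{Tr}\,X\to\big(\mathrm{List}(1+\mathrm{Sch}_j)\to\mathrm{Tr}(\mathrm{Tr}\,X)\big)$$
as the fold with the following algebra.

```
leaf a  ↦  λI. leaf (leaf a)
node s  ↦  λI. let J = tail I in
               let w = node (map (λf. f J) s) in
               case head I of
                 inl _ → w
                 inr p → leaf (node (flat_j (p, w)))
```

Here $\mathrm{flat}_j$ is used at the type $\mathrm{Tr}\,X$. The head and tail of $I$ are computed by folds, at cost linear in its length. The case of empty $I$ at a node will not arise.

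Let $v$ have heights $A$, and let $A'\subseteq A$ contain $x$ and $y$. Assume that, for all consecutive $x'<y'$ in $A'$, the induction hypothesis supplies a schedule for the heights $A\cap[x',y']$. Let $I$ have one entry for each height in $A\setminus\{x\}$, in decreasing order. The entry at $y'\in A'$ is that schedule, and all other entries are $\mathrm{inl}\,\langle\rangle$.

Then $\mathrm{step}\ v\ I=\mathrm{leaf}\ v'$, where $v'$ is $v$ with the levels outside $A'$ flattened away. The fold with $\mathrm{leaf}\ t\mapsto t$ and $\mathrm{node}\ s\mapsto\mathrm{node}\ s$ extracts $v'$ in constant time. We call this whole computation a *layer*, and claim that
$$(\text{cost of the layer})+\|v'\|\le\|v\|+O(B_j(v)).\tag{2}$$

At each vertex with height in $A'\setminus\{x\}$, the program calls $\mathrm{flat}_j$ on a tree $w$, which we call a *piece*. It copies $v$ from that vertex down to the next height in $A'$. Let $e_w$ be the cost of this call and $s_w$ its result. By the induction hypothesis,
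$$e_w+\|s_w\|\le\|w\|+O(B_j(w)).$$

The quantity $\|w\|$ has three parts:

- the cost of unrolling, once each, the streams of $v$ that $w$ copies;
- the costs $e_{w'}$ for the pieces $w'$ directly below $w$;
- $O(z+1)$ steps at each non-root vertex of height $z$, since the instruction list there has at most $z$ entries.

Sum over all pieces. The terms $e_{w'}$ of the lower pieces cancel. Each non-root vertex of $v$ is a non-root vertex of exactly one piece, and the $s_w$ are exactly the streams of $v'$. The remaining work at the root is $O(|A|)=O(B_j(v))$. This proves (2).

**The inductive step.** Let $\mathrm{flat}_{j+1}$ apply one layer for each instruction list in its schedule, and then apply $\mathrm{flat}_0$.

To choose the schedule, put $H_i=\Phi_j^i(H)$ and $A_i=A(H_i,x,y)$ for $0\le i\le x+1$. By induction on $j$, every value $\Phi_j(G)(z)$ has the form $G^t(z)$ with $t\ge1$. Hence $A_{i+1}\subseteq A_i$. Moreover, consecutive $x'<y'$ in $A_{i+1}$ satisfy
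$$y'\le\Phi_j(H_i)(x'),\qquad A_i\cap[x',y']=A(H_i,x',y').$$
The schedules $p_j(H_i,x',y')$ therefore define a layer from heights $A_i$ to heights $A_{i+1}$. These $x+1$ instruction lists form $p_{j+1}(H,x,y)$.

Since $H_{x+1}(x)=\Phi_{j+1}(H)(x)\ge y$, we have $A_{x+1}=\{x,y\}$. So the final $\mathrm{flat}_0$ adds only constant work per leaf. Layers only remove vertices, so by (2) the total extra cost is $O((x+1)B_j(v))$. All heights are at least $x$, so this is $O(B_{j+1}(v))$. ∎

### 6.3 From lists to streams

**Theorem 6.2.** *For every $j\ge1$ and closed $X$, there is a program $\mathrm{List}\,X\to1+\mathrm{Str}\,X$ that returns the entries of its input in order. On a list of length $n$, running it and unrolling the whole result costs $O(n\,a_j(n))$.*

*Proof.* Assume $n\ge2$, and put $m=\lceil\log_2n\rceil$.

Turn the entries into leaves. One fold can group a list of trees into nodes with two children, with possibly one node that has a single child. Use the input list to repeat this pass $n$ times, leaving singleton lists unchanged. Each pass costs time linear in the current length, so the total is $O(n)$. We obtain $m$ in unary and a tree $v$ with $\|v\|=O(n)$. It has $\lceil n/2^h\rceil$ vertices at distance $h$ above the leaves.

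Let $x$ be least with $F_{\omega^j}(x)\ge x+m$, and put $y=x+m$. Since $F_{\omega^j}(z)\ge2z+1$, we have $x\le m$. For large $n$ we also have $a_j(n)+m\le n$, and so $x\le a_j(n)$. Regard $v$ as a tree with heights $A(F_0,x,y)=\{x,\dots,y\}$.

Both $x$ and $p_j(F_0,x,y)$ can be computed at cost polynomial in $m$. To see this, represent each function $H$ by the table of $\min(H(z),2m)$ for $z\le2m$. Because $H(z)>z$, this table determines that of $\Phi_k(H)$, through a fixed nest of loops of length at most $2m+1$. The definition of the schedules is another such nest. These loops act on unary numbers and lists of polynomial size, so folds execute them at polynomial cost. That cost is $O(n)$.

Lemma 6.1 bounds the remaining cost by a constant times
$$n+\sum_{h<m}\frac{2n}{2^h}(x+h+1)^{j+1}=O\big(n\,(a_j(n)+1)^{j+1}\big).$$
Carry out this construction with $j+1$ in place of $j$, and apply (1). ∎

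A function-valued fold over one list can now consume the stream made from another. Thus two lists can be zipped at cost $O(n\,a_j(n))$.

## 7 Consequences for CHAD

### 7.1 Three tasks without a linear-time implementation

**Corollary 7.1.** *In the language and cost models of §3, consider these tasks on real lists of length $n$.*

1. *Compute the derivative, or the transposed derivative, of entrywise squaring, with primals and (co)tangents represented as separate lists.*
2. *Convert two lists into some closed type $D$ of (co)tangents, add them there, and convert the sum back to a list. The type $D$ may be chosen freely.*
3. *Compute the gradient of $x\mapsto\sum_kx_k^2$ as a value of type $\nu\delta.\,1+\mathbf{real}\times\delta$, and read its entries.*

*For each task, every implementation costs $\Omega(n\,a_j(n))$ for some $j$, and for every $j\ge1$ some implementation costs $O(n\,a_j(n))$. None is asymptotically optimal, and cost $O(n\,a_1(n))$ requires interleaved fixpoints.*

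*Proof.* The first two tasks compute $(2x_kv_k)_k$ and $(x_k+y_k)_k$, which are mixing. For the third, read the gradient during a fold over a second list $y$ and return $(2x_k+y_k)_k$. This is a mixing program, and it costs only $O(n)$ more. Theorems 5.4 and 5.5 give the lower bounds.

Theorem 6.2 gives the upper bounds, with $D=\mathrm{List}\,\mathbf{real}$ in the second task. By (1), $a_{j+1}=o(a_j)$, so no implementation is optimal. ∎

The programs differentiated in tasks 1 and 3 run in linear time. Task 2 matters because CHAD requires addition at every linear type. Task 3 concerns the representation of linear coinductive types by ordinary ones, as suggested by Lucatelli Nunes and Vákár (2023, §15).

### 7.2 Forward mode for all programs between data types

A *data type* is a closed type without $\to$ or $\nu$. Write $|v|$ for the size of one of its values, written out as a tree. We represent a tangent at $v$ by a separate value of the same shape.

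**Theorem 7.2.** *Assume that the partial derivatives of primitives are primitives. Let $t$ be a program between data types, possibly using arbitrary types internally, with cost $T(v)$ on input $v$. For every $j\ge1$, some program maps $(v,v')$ to $(t(v),Dt(v)v')$ at cost*
$$O\big(T(v)+|t(v)|+|v|\,a_j(|v|)\big).$$

*Proof.* Every data type has a state-passing traversal of its reals at linear cost. It is defined by induction on the type, using a function-valued fold at each $\mu$.

Use it to list the reals of $v'$, and turn that list into a stream by Theorem 6.2. Traverse $v$ with this stream as the state, pairing each real with its tangent.

Now run the dual-numbers translation of $t$. It replaces $\mathbf{real}$ by $\mathbf{real}\times\mathbf{real}$, and each primitive by its value and directional derivative. It follows the run of $t$ with constant overhead per step. It is correct by the chain rule, applied to the circuit of that run. Two more traversals separate the output. ∎

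By Corollary 7.1, the factor $a_j$ cannot be replaced by a function that is $o(a_k)$ for every $k$.

## 8 Practical considerations

The functions $a_j$ grow too slowly to be measured. What the results identify is a missing primitive. With a constant-time list destructor, a single **gen** turns a list into a stream, and the last term in Theorem 7.2 becomes $|v|$. The lower bound shows that this primitive cannot be simulated with constant overhead, even in the amortised sense and with memoised suspensions.

The lower bound therefore does not apply to target languages with built-in pattern matching on recursive types, such as Haskell. It also does not cover polymorphism, or a cost model in which addition of list tangents is primitive.

For reverse mode we have settled only the tasks of Corollary 7.1. We give no general upper bound there, and no lower bound for the gradient of a scalar program when it is returned as an inductive list.

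## 9 Related work

Smeding and Vákár (2024) give a constant-overhead reverse CHAD for a first-order language with tuples and variants, using mutable accumulation, and extend their techniques to arrays and functions. Lucatelli Nunes, Simm and Vákár (2026) justify simply typed reverse AD for variants. Our question differs in concerning recursive data and a target restricted to folds and unfolds. The dual-numbers translation in Theorem 7.2 is standard; see Huot, Staton and Vákár (2020).

The closest lower bounds concern the inefficiency of structural recursion. Parigot (1990) studies the cost of the predecessor on iteratively represented numbers. Colson (1991) and Colson and Fredholm (1998) show that primitive recursion and call-by-value System T, respectively, cannot compute a minimum in time proportional to the smaller argument. These results exclude fast early termination. Ours concerns a task that must read its whole input anyway. Kiselyov (2005) and Launchbury, Krstić and Sauerwein (2013) zip folds using recursive types that are unavailable here. We know of no earlier superlinear lower bound for zipping in a simply typed language with folds and unfolds.

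Pippenger (1997) separates pure from impure Lisp on an online problem, and Bird, Jones and de Moor (1997) show that laziness closes that gap. This is our reason for covering memoised suspensions.

Several ingredients of the proofs are borrowed. Obtaining disjoint paths from a rank condition follows Valiant (1976). Bounding rewriting by the length of bad sequences follows Weiermann (1994) and Cichoń and Tahhan Bittar (1998). The second part of Theorem 3.1 goes back to McAloon (1984) and Figueira et al. (2011). Recursive blocking is the usual source of inverse-Ackermann upper bounds, as in Yao (1982) and Alon and Schieber (1987). Lemma 6.1 iterates the blocking algorithm itself, which takes it beyond the primitive recursive levels.

## References

- Alon, N. and Schieber, B. (1987). Optimal preprocessing for answering on-line product queries. Technical report, Tel Aviv University.
- Bird, R., Jones, G. and de Moor, O. (1997). More haste, less speed: lazy versus eager evaluation. *J. Funct. Program.* 7.
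- Cichoń, E. A. and Tahhan Bittar, E. (1998). Ordinal recursive bounds for Higman's theorem. *Theoret. Comput. Sci.* 201.
- Colson, L. (1991). About primitive recursive algorithms. *Theoret. Comput. Sci.* 83.
- Colson, L. and Fredholm, D. (1998). System T, call-by-value and the minimum problem. *Theoret. Comput. Sci.* 206.
- Figueira, D., Figueira, S., Schmitz, S. and Schnoebelen, Ph. (2011). Ackermannian and primitive-recursive bounds with Dickson's lemma. *LICS*. arXiv:1007.2989.
- Huot, M., Staton, S. and Vákár, M. (2020). Correctness of automatic differentiation via diffeologies and categorical gluing. *FoSSaCS*.
- Kiselyov, O. (2005). How to zip folds: a library of fold transformers. Haskell mailing list.
- Launchbury, J., Krstić, S. and Sauerwein, T. E. (2013). Coroutining folds with hyperfunctions. arXiv:1309.5135.
- Löb, M. H. and Wainer, S. S. (1970). Hierarchies of number-theoretic functions I. *Arch. Math. Logik Grundlag.* 13.
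- Lucatelli Nunes, F., Simm, D. and Vákár, M. (2026). Simply typed reverse-mode automatic differentiation with variants: denotational correctness via idempotent completion. arXiv:2607.14453.
- Lucatelli Nunes, F. and Vákár, M. (2023). CHAD for expressive total languages. *Math. Struct. Comput. Sci.* 33.
- McAloon, K. (1984). Petri nets and large finite sets. *Theoret. Comput. Sci.* 32.
- Parigot, M. (1990). On the representation of data in lambda-calculus. *CSL '89*.
- Pippenger, N. (1997). Pure versus impure Lisp. *ACM TOPLAS* 19.
- Schmitz, S. (2016). Complexity hierarchies beyond elementary. *ACM Trans. Comput. Theory* 8. arXiv:1312.5686.
- Schmitz, S. and Schnoebelen, Ph. (2011). Multiply-recursive upper bounds with Higman's lemma. *ICALP*. arXiv:1103.4399.
- Smeding, T. and Vákár, M. (2024). Efficient CHAD. *POPL*. arXiv:2307.05738.
- Valiant, L. G. (1976). Graph-theoretic properties in computational complexity. *J. Comput. Syst. Sci.* 13.
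- Weiermann, A. (1994). Complexity bounds for some finite forms of Kruskal's theorem. *J. Symbolic Comput.* 18.
- Yao, A. C. (1982). Space-time tradeoff for answering range queries. *STOC*.
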